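# A Cover–Hart Law with Sharp Exponent d/(d+2) for Class-Wise Vector Quantization of Compactly Supported Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector quantization classifiers converge to the Bayes error, under regularity conditions, when their cells are labeled by a majority vote. We determine the cost of removing the vote, so that each class is quantized separately and a point receives the label of its nearest codevector, with ties broken fairly. We consider two classes with compactly supported densities on $\mathbb R^d$ and $K_n$ codevectors that minimize the total squared error on $n$ samples, where $K_n\to\infty$ and $K_n=o(n)$. This classifier is Bayes consistent if and only if the posterior lies in $\{0,\frac12,1\}$ almost surely. If the Bayes error is $r<\frac12$, the worst-case upper limit of the excess error lies between $1/9$ and $8$ times $(1-2r)(r/(1-r))^{d/(d+2)}$, in every dimension. Hence no bound linear in the Bayes error holds. We also compute the limiting error exactly on the line and, under a non-resonance condition, in the plane.

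**Keywords:** Vector quantization, Nearest-prototype classification, Lower bounds, System identification.

## 1. Introduction

A Vector Quantization (VQ) classifier stores finitely many labeled codevectors and returns the label of the nearest one. Raghavan et al. (2026) design the codevectors from unlabeled data and label the cells by a majority vote on a second sample. They prove convergence to the Bayes error when the cells are regular and shrink, and they propose performing partitioning and classification simultaneously. Other consistency results for such partitions also rely on a vote (Lugosi and Nobel, 1996; Györfi and Weiss, 2021).

The simplest simultaneous design runs $k$-means within each class and lets every codevector keep the label of its class. This is a standard method (Xie et al., 1993; Hastie et al., 2009, Section 13.2.1). The online deterministic annealing classifier of Mavridis and Baras (2023) likewise trains each codevector on samples with its own label. Hastie et al. note the drawback that one class has no influence on the prototypes of another, but we know of no earlier determination of the limiting error. With one codevector per sample, the method is the nearest neighbor rule, whose limiting error is at most twice the Bayes error (Cover and Hart, 1967). One might expect a similar guarantee for smaller codebooks.

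We show that this guarantee fails. Assume compactly supported densities, globally optimal codebooks with a common budget $K_n\to\infty$, $K_n=o(n)$, and fair tie-breaking. Let $\eta$ be the posterior and $\rho\le1$ the odds of the less likely label. The excess error is governed by

$$\Psi=\mathbb E\big[\,|2\eta(X)-1|\,\rho(X)^{d/(d+2)}\big].$$

For every such distribution, all limit points of the excess error lie between $c_d\Psi$ and $8\Psi$, where $c_d>0$. For almost every translation of one class, the upper limit is at least $\Psi/8$. On the line the limit is exactly $\Psi/2$, so a Bayes error of $0.1\%$ can produce a limiting error above $5\%$. The convergence theorem of Raghavan et al. therefore cannot be extended to this vote-free design.

The exponent $d/(d+2)$ is the classical point-density exponent of optimal quantizers (Zador, 1982; Graf and Luschgy, 2000). Point densities alone do not determine the error, which depends on how the two codebooks interlace. We control the interlacing by inserting and deleting codevectors, a technique used for a single quantizer by Gruber (2004) and Graf et al. (2012). The main estimate is that, asymptotically, foreign codevectors capture at most eight average cells each from an optimal quantizer of a cube, whatever their positions and whatever the dimension.

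Section 2 states the problem. Section 3 reduces it to uniform sources, compares two codebooks on a cube, and proves the main theorem. Section 4 gives examples, and Section 5 lists open questions.

## 2. Problem Formulation

We first define the quantities that describe the error, then the classifier, and then the published results that we use.

**Definition 1** *Let $(X,c)$ have law $\mathcal P$, with $X$ in a compact set $S\subset\mathbb R^d$ and $c\in\{0,1\}$. Let $f^i$ be the density of $X$ given $c=i$ with respect to the Lebesgue measure $\lambda$, and put $g_i=\mathcal P(c=i)f^i$. Define*

$$\gamma=\frac d{d+2},\qquad \rho=\frac{\min(g_0,g_1)}{\max(g_0,g_1)},\qquad \Psi(\mathcal P)=\int|g_1-g_0|\,\rho^\gamma\,d\lambda,$$

*with $\rho=0$ where both $g_i$ vanish. The Bayes error is $l^\star=\int\min(g_0,g_1)\,d\lambda$.*

Write $\beta=2/d$, so that $1+\beta=1/\gamma$, and put $Z_i=\int g_i^\gamma\,d\lambda$. Let $v$ be the volume of the unit ball and $r_A(x)$ the distance from $x$ to a finite set $A$. Given i.i.d. samples $(X_j,c_j)_{j=1}^n$, let

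$$L_n^i(A)=\frac1n\sum_{j=1}^n\mathbf 1_{\{c_j=i\}}\,r_A(X_j)^2 .$$

We consider two ways of choosing the codebooks $M_n^0,M_n^1$.

- The **pooled design** minimizes $L_n^0(M^0)+L_n^1(M^1)$ subject to $|M^0|+|M^1|\le K_n$. For this design we set $\alpha_i=Z_i/(Z_0+Z_1)$.
- A **fixed-split design** minimizes each $L_n^i(M^i)$ subject to $|M^i|\le k_{n,i}$, where $k_{n,i}/K_n\to\alpha_i\in(0,1)$ is prescribed.

The classifier outputs label 1 with probability $C_n(x)$. This equals $1$, $\frac12$ or $0$ according as $r_{M_n^1}(x)$ is less than, equal to, or greater than $r_{M_n^0}(x)$. Its excess error given the sample is

$$\Delta_n=\int\big[(g_0-g_1)_+\,C_n+(g_1-g_0)_+\,(1-C_n)\big]\,d\lambda. \tag{1}$$

Let $I=[0,1]^d$ and $D(B)=\int_I r_B^2\,d\lambda$. We use three published facts.

**F1** (Zador, 1982; Graf and Luschgy, 2000). There is a constant $q=q_d>0$ such that, for every integrable $g\ge0$ with compact support,

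$$k^\beta\min_{|A|\le k}\int r_A^2\,g\,d\lambda\;\longrightarrow\; q\Big(\int g^\gamma\,d\lambda\Big)^{1/\gamma}.$$

Moreover, $D(B)\ge q|B|^{-\beta}$ for every finite $B$. One has $q_1=1/12$, $q_2=5/(18\sqrt3)$, and $\gamma\le qv^\beta\le\Gamma(1+\beta)$. In particular, $qv^\beta\le1$ in every dimension.

We call a sequence of finite sets $B_n\subset I$ **efficient** if $|B_n|\to\infty$ and $|B_n|^\beta D(B_n)\to q$.

**F2** (Berwald, 1947). If $T$ is a nonnegative affine function on a convex body, the mean of $T^2$ is at most twice the square of the mean of $T$.

**F3** (Gruber, 2001). Let $d=2$, let $(B_n)$ be efficient, and put $\sigma_n^2=2/(\sqrt3|B_n|)$. There are $\varepsilon_n\to0$ such that all but $o(|B_n|)$ points $p\in B_n$ are *hexagonal*. This means that the disc of radius $1.1\sigma_n$ about $p$ contains exactly six other points $p_1,\dots,p_6$ of $B_n$, and that all distances $|p-p_j|$ and $|p_j-p_{j+1}|$, with $p_7=p_1$, are $(1\pm\varepsilon_n)\sigma_n$.

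**Problem 1** *Assume the following.*

- *A1. Both classes have positive probability and compactly supported densities.*
- *A2. $K_n\to\infty$ and $K_n=o(n)$.*
- *A3. The codebooks are global minimizers, selected by a measurable rule that commutes with translating either class.*

*Determine the asymptotic behavior of $\Delta_n$, and the best bound on it in terms of $l^\star$.*

The translation property in A3 can be arranged by centering each class at its sample mean before selecting a minimizer.

## 3. Theoretical Results

Lemma 2 shows that the empirical codebooks look locally like efficient quantizers of a cube. Lemmas 3–6 estimate the share of a cube that one codebook takes from another. Theorem 7 integrates these estimates.

Fix a cube $\Omega\supset S$ and put $h_n=K_n^{-1/d}$. Partition $\Omega$ into congruent cubes of side $s_n$, where $s_n\to0$ and $s_n/h_n\to\infty$. Let $Q_n(x)$ be the cube containing $x$. A bar denotes averaging over these cubes, so that $\|\varphi-\bar\varphi\|_1\to0$ for every fixed integrable $\varphi$. We often omit the index $n$.

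**Lemma 2** *Assume A1–A3 and either design. Almost surely, there are nonempty finite sets $B_n^i(x)\subset Q_n(x)$ with the following property. Every subsequence has a further subsequence along which, for $i=0,1$ and almost every $x\in\Omega$:*

*(a) $(h_n/s_n)^d\,|B_n^i(x)|\to a^i(x):=\alpha_i\,g_i(x)^\gamma/Z_i$.*

*(b) If $g_i(x)>0$, the sets $B_n^i(x)$ form an efficient sequence after $Q_n(x)$ is rescaled to $I$.*

*(c) For every fixed $R$, the functions $\min(r_{B_n^i(x)},Rh_n)$ and $\min(r_{M_n^i},Rh_n)$ agree outside a fraction $o(1)$ of $Q_n(x)$.*

**Proof** Put $\ell_{A,T}=\min(r_A^2/h^2,T)$. We first show that, almost surely, for every positive integer $T$ and both $i$,

$$\sup_A\Big|\frac1n\sum_j\mathbf 1_{\{c_j=i\}}\ell_{A,T}(X_j)-\int g_i\,\ell_{A,T}\,d\lambda\Big|\to0. \tag{2}$$

Only points of $A$ within $\sqrt T h$ of $S$ matter. Round each to a cubic grid, moving it by at most $\varepsilon h$. This changes $\ell_{A,T}$ on $S$ by at most $2\sqrt T\varepsilon$. The relevant part of the grid has $O(K_n)$ points, so there are $2^{O(K_n)}$ rounded sets. By Hoeffding's inequality, some rounded set has deviation above $\varepsilon$ with probability at most $2^{O(K_n)}e^{-2n\varepsilon^2/T^2}$. These probabilities are summable by A2, and the Borel–Cantelli lemma gives (2).

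Next we compare $M_n^i$ with a deterministic codebook. Take an optimal quantizer of $g_i$ with $\lfloor(1-2\varepsilon)\alpha_iK_n\rfloor$ points. Add the finest cubic grid in $\Omega$ that has at most $\varepsilon\alpha_iK_n$ points. For large $n$ the resulting codebooks $A$ are feasible, and $r_A^2/h^2$ is bounded on $\Omega$ independently of $n$. Thus (2) applies to their untruncated loss.

Use F1, the minimality of the empirical codebooks, and (2), and then let $\varepsilon\to0$. For every $T$ we obtain

$$\limsup_n\int g_i\,\ell_{M_n^i,T}\,d\lambda\le E_i:=qZ_i^{1/\gamma}\alpha_i^{-\beta},\qquad \limsup_n h^d|M_n^i|\le\alpha_i. \tag{3}$$

For a fixed split, these inequalities hold for each $i$. For the pooled design, they hold with both sides summed over $i$, inside the upper limits.

Fix a sample path satisfying (2). Choose $T=T_n\to\infty$ so slowly that (3) remains true and

$$T^{3/2}h/s\to0,\qquad T\,\|g_i-\bar g_i\|_1\to0 .$$

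In each cube $Q$, choose a cubic grid $G_Q$ of $o((s/h)^d)$ points with covering radius at most $\sqrt Th$. For $x\in Q$, define

$$B_n^i(x)=(M_n^i\cap Q)\cup G_Q,\qquad a_n^i(x)=(h/s)^d|B_n^i(x)|,\qquad b_n^i(x)=\frac1{h^2s^d}\int_Q r_{B_n^i(x)}^2\,d\lambda .$$

The two functions in (c) agree at points farther than $Rh$ from $G_Q\cup\partial Q$. The remaining points form a fraction $o(1)$ of $Q$, which proves (c).

The function $r_{B_n^i(x)}^2/h^2$ is at most $T$ on $Q$. It is at most $\ell_{M_n^i,T}$ at distance more than $\sqrt Th$ from $\partial Q$. Hence $b_n^i\le\bar\ell_{M_n^i,T}+2dT^{3/2}h/s$. By the choice of $T$,

$$\int g_i\,b_n^i\,d\lambda\le\int g_i\,\ell_{M_n^i,T}\,d\lambda+o(1),\qquad \int_\Omega a_n^i\,d\lambda\le h^d|M_n^i|+o(1). \tag{4}$$

By F1, we also have $b_n^i\ge q(a_n^i)^{-\beta}$.

Set $\kappa_i=\beta E_i/\alpha_i=\beta q(Z_i/\alpha_i)^{1/\gamma}$. In the pooled design, $\kappa_0=\kappa_1$. When $g_i(x)>0$, the strictly convex function $a\mapsto qg_i(x)a^{-\beta}+\kappa_ia$ has its minimum at $a^i(x)$, with value $(1+1/\beta)\kappa_ia^i(x)$. Therefore

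$$e_n^i:=g_ib_n^i+\kappa_ia_n^i-(1+1/\beta)\kappa_ia^i\ge0,$$

and this also holds where $g_i=0$. The subtracted term has integral $E_i+\kappa_i\alpha_i$. By (3) and (4), $\int_\Omega(e_n^0+e_n^1)\,d\lambda\to0$ in either design.

Every subsequence thus has a further subsequence along which $e_n^i\to0$ almost everywhere. At such a point, $a_n^i\to a^i$. If $g_i>0$ there, then also $(a_n^i)^\beta b_n^i\to q$. These are (a) and (b). ■

**Lemma 3** *Let $(B_n)$ be efficient, and let $B_n'$ be arbitrary finite sets with $|B_n'|/|B_n|\to t\in[0,\infty)$. Then*

$$\limsup_n\lambda\{x\in I:\ r_{B_n'}(x)\le r_{B_n}(x)\}\le8t .$$

**Proof** Write $k=|B|$ and $m=|B'|$, and assume $m\ge1$. Let $V$ be the volume in question. For $y\in B'$, let

$$S_y=\{x\in I:\ |x-y|\le r_{B\cup B'}(x)\}.$$

These sets are convex, overlap in null sets, and have total volume $V$. We show that if they are large, then two new points in each improve $B$ too much.

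Among sets of a given volume, a ball about $y$ has the least second moment about $y$. Hence some coordinate vector $e$ satisfies

$$\int_{S_y}\langle x-y,e\rangle^2dx\ge\frac1d\int_{S_y}|x-y|^2dx\ge\frac{\lambda(S_y)^{1+\beta}}{(d+2)v^\beta}.$$

Split $S_y$ into convex parts $S_y^\pm$ according to the sign of $\langle x-y,e\rangle$, ignoring null parts. Let $\mu_\pm$ be the mean of $|\langle x-y,e\rangle|$ on $S_y^\pm$, and put $y^\pm=y\pm\mu_\pm e$. By F2,

$$\int_{S_y^\pm}\big(|x-y|^2-|x-y^\pm|^2\big)dx=\mu_\pm^2\,\lambda(S_y^\pm)\ge\frac12\int_{S_y^\pm}\langle x-y,e\rangle^2dx .$$

Let $B''$ consist of all the points $y^\pm$. Since $r_B(x)\ge|x-y|$ on $S_y$, summing and applying Jensen's inequality gives

$$D(B)-D(B\cup B'')\ge\frac{V^{1+\beta}m^{-\beta}}{2(d+2)v^\beta}.$$

On the other hand, efficiency and F1 give

$$D(B)-D(B\cup B'')\le D(B)-q(k+2m)^{-\beta}\le qk^{-\beta}\big(2\beta m/k+o(1)\big).$$

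Now use $qv^\beta\le1$ and $(d+2)\beta=2(1+\beta)$. It follows that

$$\limsup_n V^{1+\beta}\le8(1+\beta)\,t^{1+\beta}\le(8t)^{1+\beta}. \qquad ■$$

For the lower bounds, define the share of $I$ won by $B'$ against $B$ as

$$W(B',B)=\lambda\{x\in I:r_{B'}<r_B\}+\tfrac12\lambda\{x\in I:r_{B'}=r_B\}.$$

**Lemma 4** *Let $(B_n)$ and $(B_n')$ be efficient, with $|B_n'|/|B_n|\to t\in(0,\infty)$. Then*

$$\liminf_n W(B_n',B_n)\ge c_d\min(t,1),\qquad c_d:=\tfrac12\big(144(d+2)\big)^{-d/2}.$$

**Proof** Put $\delta^2=q/(9d)$. Call a point of a $k$-point codebook *crowded* if another point of the same codebook lies within $\delta k^{-1/d}$ of it. We claim that an efficient sequence $B$ has $o(k)$ crowded points.

Suppose instead that, along a subsequence, there are at least $2\theta k$ of them, where $\theta>0$. Two-color a spanning forest of the graph of close pairs. The larger color class contains a set $N$ of $\lfloor\theta k\rfloor$ points, and each $p\in N$ has a close neighbor $p'\in B\setminus N$.

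Let $V_p$ be the Voronoi cell of $p$ in $I$, with centroid $z_p$. Moving every codevector to its centroid and applying F1 shows that

$$\sum_{p\in B}\lambda(V_p)|p-z_p|^2\le D(B)-qk^{-\beta}=o(k^{-\beta}).$$

Lemma 3 with $B'=N$ gives $\sum_{p\in N}\lambda(V_p)\le8\theta+o(1)$. Reassigning $V_p$ to $p'$ for each $p\in N$ therefore yields

$$\begin{aligned}
D(B\setminus N)-D(B)&\le\sum_{p\in N}\lambda(V_p)\big(|z_p-p'|^2-|z_p-p|^2\big)\\
&\le\sum_{p\in N}\lambda(V_p)\big(2\delta^2k^{-\beta}+|z_p-p|^2\big)\le\big(16\delta^2\theta+o(1)\big)k^{-\beta}.
\end{aligned}$$

By F1 and efficiency, the left side is at least $(q\beta\theta-o(1))k^{-\beta}$. This contradicts $16\delta^2<q\beta$ and proves the claim.

Now let $k=\max(|B|,|B'|)$ and $\zeta=\delta k^{-1/d}/4$. The uncrowded points of $B'$ are more than $4\zeta$ apart. So only $o(k)$ of them lie within $\zeta$ of $\partial I$ or within $2\zeta$ of a crowded point of $B$.

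Consider the remaining $|B'|-o(k)$ uncrowded points $y$. The balls of radius $\zeta$ about them are disjoint and lie in $I$. At most one point $p\in B$ lies within $2\zeta$ of a given $y$, and on the ball $y$ is strictly nearer than every other point of $B$. If there is no such $p$, or if $p\ne y$, then $B'$ wins at least half of the ball. If $p=y$, then $B'$ at least ties on the whole ball. Hence

$$W(B',B)\ge\big(|B'|-o(k)\big)\,v\zeta^d/2 .$$

Finally, $\frac12v(\delta/4)^d\ge c_d$ because $qv^\beta\ge d/(d+2)$. ■

The next lemma removes the dependence on $d$ when the two distances are evaluated at independent points.

**Lemma 5** *Let $(B_n')$ be efficient, and let $B_n$ be finite sets with $|B_n'|/|B_n|\to t\in(0,1)$. If $Y,Y'$ are independent and uniform on $I$, then*

$$\liminf_n\mathbb P\big(r_{B_n'}(Y')<r_{B_n}(Y)\big)\ge t/8 .$$

**Proof** Let $U=|B'|\,v\,r_{B'}(Y')^d$, with distribution function $F$. A union bound gives $F(w)\le w$. Each Voronoi cell is convex and contains its codevector. The fraction of a ball about that codevector lying in the cell is therefore nonincreasing in the radius. Summing over cells shows that $F(w)/w$ is nonincreasing.

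Suppose that $F(1)\le\frac14$. Then $F(w)\le\min(w,\frac14)$ for $w\le1$, and $F(w)\le w/4$ for $w\ge1$. Stochastic domination gives

$$\mathbb E\log U\ge\int_0^{1/4}\log w\,dw+\frac14\int_1^4\log w\,dw=\frac34\log4-1>0 .$$

But $\mathbb EU^\beta\to qv^\beta\le1$, so $\limsup_n\mathbb E\log U\le0$ by Jensen's inequality. Thus $F(1)>\frac14$ for large $n$, and then $F(w)\ge w/4$ on $[0,1]$.

Put $t_n=|B'|/|B|$, which is eventually below 1. Since $\mathbb P(r_B(Y)\le w)\le|B|vw^d$, independence gives

$$\mathbb P\big(r_{B'}(Y')<r_B(Y)\big)\ge\mathbb E(1-U/t_n)_+=\frac1{t_n}\int_0^{t_n}F(w)\,dw\ge\frac{t_n}8. \qquad ■$$

Let $H,H'$ be independent and uniform on a regular hexagon of unit area centered at the origin, and define

$$\Phi(t)=\mathbb P\big(|H'|<\sqrt t\,|H|\big).$$

For $t\le\frac34$, the disc of radius $\sqrt t|H|$ lies inside the hexagon. In that range $\Phi(t)=\pi t\,\mathbb E|H|^2=\frac{5\pi}{18\sqrt3}\,t$.

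**Lemma 6** *Let $(B_n)$ and $(B_n')$ be efficient, with $|B_n'|/|B_n|\to t\in(0,1)$. If $d=1$, then $W(B_n',B_n)\to t/2$. If $d=2$ and $t$ is irrational, then $W(B_n',B_n)\to\Phi(t)$.*

**Proof** Write $k=|B|$ and $m=|B'|$.

*Case $d=1$.* Count the two end intervals of $I\setminus B$ as a single gap, and write the $k$ gap lengths as $x_j/k$. The $x_j$ have mean 1, and $D(B)\ge\sum_jx_j^3/(12k^3)$. Efficiency implies

$$\frac1k\sum_j(x_j-1)^2(x_j+2)=\frac1k\sum_jx_j^3-1\to0 .$$

Fix a small $\varepsilon>0$. Call an interior gap of $B$ *regular* if its length is $(1\pm\varepsilon)/k$. The other gaps number $o(k)$ and have total length $o(1)$. The same holds for $B'$, with $m$ in place of $k$. Since $t<1$, we may assume $(1-\varepsilon)/m>(1+\varepsilon)/k$.

Call $y\in B'$ *good* if both adjacent gaps of $B'$ are regular and every gap of $B$ whose closure contains $y$ is regular. Points satisfying the first condition are $(1-\varepsilon)/m$-separated, so only $o(k)$ of them fail the second. Thus all but $o(k)$ points of $B'$ are good. By Lemma 3, the others contribute $o(1)$ to $W$.

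If a good $y$ lies inside a gap of $B$, it is the only point of $B'$ in the closure of that gap, and it wins exactly half of the gap. If a good $y$ belongs to $B$, it ties on a cell of length $(1\pm\varepsilon)/k$. In both cases it contributes $(1\pm\varepsilon)/(2k)$. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the claim.

*Case $d=2$.* We use F3. The hexagonal points are $\sigma/2$-separated. For fixed $R$, only $o(k)$ of them therefore lie within $R\sigma$ of $\partial I$ or of a non-hexagonal point.

Consider any other hexagonal point. Passing from neighbor to neighbor shows that, on the disc of radius $(R-2)\sigma$ about it, $B$ agrees up to $o(\sigma)$ with a triangular lattice of side $\sigma$. For large $R$, each such point has a Voronoi cell of area $(1+o(1))/k$, so these cells cover all but $o(1)$ of $I$.

Consequently, for every fixed $R$ and all $x$ outside a set of area $o(1)$, the functions

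$$z\mapsto\sqrt k\,r_B(x+z/\sqrt k),\qquad z\mapsto\sqrt k\,r_{B'}(x+z/\sqrt k)$$

are uniformly within $o(1)$, on $|z|\le R$, of $r_\Lambda(z)$ and $r_{\Lambda'}(z)$. Here $\Lambda,\Lambda'$ are rotated and translated triangular lattices of densities $1$ and $t$.

Let $\varphi$ be bounded and Lipschitz on $\mathbb R^2$. Then $\varphi(r_\Lambda(z),r_{\Lambda'}(z))$ is a fixed continuous function on a product of two tori, evaluated at the image of $z$. Approximate that function uniformly by a trigonometric polynomial. Each nonconstant term has frequency $\xi+\xi'$ in $z$, where $(\xi,\xi')\ne(0,0)$ and

$$|\xi|^2\in\tfrac2{\sqrt3}\mathbb Z,\qquad|\xi'|^2\in\tfrac{2t}{\sqrt3}\mathbb Z .$$

Since $t$ is irrational, $|\xi+\xi'|\ge\big||\xi|-|\xi'|\big|>0$, and this lower bound does not depend on the rotations or translations. The average of $\varphi(r_\Lambda,r_{\Lambda'})$ over $|z|\le R$ therefore tends to $\mathbb E\varphi(|H|,|H'|/\sqrt t)$ as $R\to\infty$, uniformly in $\Lambda,\Lambda'$.

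Average over $x$, let $n\to\infty$, and then let $R\to\infty$. This shows that $\sqrt k\,(r_B,r_{B'})$, evaluated at a uniform point of $I$, converges in law to $(|H|,|H'|/\sqrt t)$. The limit gives no mass to ties, so $W\to\Phi(t)$. ■

For $u\in\mathbb R^d$, let $\mathcal P_u$ be the law of $(X+cu,c)$, in which class 1 is translated by $u$. Where $g_i(x)>g_{1-i}(x)$, put $\tau(x)=a^{1-i}(x)/a^i(x)$. In the pooled design, $\tau=\rho^\gamma$.

**Theorem 7** *Assume A1–A3. For the pooled design, the following hold.*

*(i) Almost surely,*

$$c_d\,\Psi(\mathcal P)\le\liminf_n\Delta_n\le\limsup_n\Delta_n\le8\,\Psi(\mathcal P).$$

*In particular, the classifier is Bayes consistent if and only if $\mathcal P(c=1\mid X)\in\{0,\frac12,1\}$ almost surely.*

*(ii) For Lebesgue-almost every $u$, the classifier trained and tested on $\mathcal P_u$ satisfies $\limsup_n\Delta_n\ge\Psi(\mathcal P_u)/8$ almost surely.*

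*(iii) If $d=1$, then $\Delta_n\to\Psi(\mathcal P)/2$ almost surely. If $d=2$ and $\sqrt\rho$ is irrational almost everywhere on $\{0<\rho<1\}$, then almost surely*

$$\Delta_n\to\int|g_1-g_0|\,\Phi(\sqrt\rho)\,d\lambda .$$

*For a fixed-split design, the following holds.*

*(iv) Almost surely, $\liminf_n\Delta_n\ge c_d\int|g_1-g_0|\min(\tau,1)\,d\lambda$.*

**Proof** Fix a sample path for which Lemma 2 holds. For integrable $w$,

$$\Big|\int_\Omega w\,(C_n-\bar C_n)\,d\lambda\Big|=\Big|\int_\Omega(w-\bar w)\,C_n\,d\lambda\Big|\to0 .$$

We may therefore replace $C_n$ by $\bar C_n$ in (1). Take any subsequence along which $\Delta_n$ converges, and refine it as in Lemma 2.

Consider a point $x$ at which Lemma 2 holds and, say, $g_0(x)>g_1(x)$. By (a) and (b), the rescaled sets $B_n^0(x)$ are efficient, and $|B_n^1(x)|/|B_n^0(x)|\to\tau(x)$. By Markov's inequality, $r_{B_n^0(x)}<Rh_n$ outside a fraction $O(R^{-2})$ of $Q_n(x)$. Where this inequality and both equalities in (c) hold, the local and the original codebooks make the same decision. Letting $n\to\infty$ and then $R\to\infty$, we obtain, after rescaling,

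$$\bar C_n(x)-W\big(B_n^1(x),B_n^0(x)\big)\to0. \tag{5}$$

Lemma 3 now gives $\limsup_n\bar C_n(x)\le8\tau(x)$. In particular, $\bar C_n(x)\to0$ if $g_1(x)=0$. If $g_1(x)>0$, both local codebooks are efficient, and Lemmas 4 and 6 apply. The case $g_1(x)>g_0(x)$ is symmetric. Since $0\le\bar C_n\le1$, Fatou's lemma and its reverse prove (i), (iii) and (iv).

For (ii), translate the class-1 samples by $u$. By A3, the codebooks become $M_n^0$ and $M_n^1+u$. Let $\Delta_n(u)$ be the resulting excess error under $\mathcal P_u$. Let $C_n(x,y)\in\{0,\frac12,1\}$ be the decision obtained by comparing $r_{M_n^1}(y)$ with $r_{M_n^0}(x)$. For a bounded measurable set $E$, the substitution $y=x-u$ gives

$$\int_E\Delta_n(u)\,du\ge\iint_{\Omega^2}\mathbf 1_E(x-y)\Big[(g_0(x)-g_1(y))_+C_n(x,y)+(g_1(y)-g_0(x))_+\big(1-C_n(x,y)\big)\Big]dx\,dy .$$

As before, replace $C_n(x,y)$ by its average over $Q_n(x)\times Q_n(y)$, and pass to a subsequence given by Lemma 2. The argument for (5) replaces the codebooks by $B_n^0(x)$ and $B_n^1(y)$. Their distances are now evaluated at independent points.

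Suppose that $g_0(x)$ and $g_1(y)$ are positive and unequal. By Lemma 5, the averaged probability of the wrong label has lower limit at least one eighth of the $\gamma$-th power of the smaller divided by the larger. All other pairs $(x,y)$ contribute nothing to $\int_E\Psi(\mathcal P_u)\,du$. Fatou's lemma and its reverse yield

$$\int_E\limsup_n\Delta_n(u)\,du\ge\limsup_n\int_E\Delta_n(u)\,du\ge\frac18\int_E\Psi(\mathcal P_u)\,du .$$

Since $E$ is arbitrary, the asserted bound holds for almost every $u$ on this sample path. Fubini's theorem gives (ii). ■

**Corollary 8** *Assume A1–A3 and the pooled design. For $0<r<\frac12$, put*

$$\psi_d(r)=(1-2r)\Big(\frac r{1-r}\Big)^{d/(d+2)}.$$

*Every distribution with $l^\star=r$ satisfies $\limsup_n\Delta_n\le8\psi_d(r)\le8r^{d/(d+2)}$ almost surely. For every $d$ and $r$, some distribution with $l^\star=r$ satisfies $\limsup_n\Delta_n\ge\psi_d(r)/9$ almost surely. For $d=1$, the largest possible value of $\lim_n\Delta_n$ is exactly $\psi_1(r)/2$.*

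**Proof** We have $\psi_d(r)=(1-r)\chi(r/(1-r))$, where $\chi(w)=w^\gamma-w^{1+\gamma}$ is concave. Hence $\psi_d$ is concave on $[0,\frac12]$. With $\eta=\mathcal P(c=1\mid X)$, Jensen's inequality gives

$$\Psi(\mathcal P)=\mathbb E\,\psi_d\big(\min(\eta,1-\eta)\big)\le\psi_d(l^\star),$$

with equality when $\eta$ is constant. Theorem 7(i) and (iii) now give the upper bound and the statement for $d=1$.

For the lower bound, let $Q$ be a closed cube of volume $\theta>r/(1-r)$ in the interior of $I$. Put $g_0=(1-r)\mathbf 1_I$ and $g_1=(r/\theta)\mathbf 1_Q$. For all small $u$, the law $\mathcal P_u$ has Bayes error $r$, and

$$\Psi(\mathcal P_u)=\big(\theta(1-r)-r\big)\Big(\frac r{\theta(1-r)}\Big)^\gamma .$$

This exceeds $\frac89\psi_d(r)$ when $\theta$ is close to 1. Apply Theorem 7(ii). ■

## 4. Analytical Examples

### 4.1. Binary Classification

*Comparison with the nearest neighbor rule.* The limiting expected excess error of the nearest neighbor rule is $\int|g_1-g_0|\,\rho/(1+\rho)\,d\lambda$ (Cover and Hart, 1967; Devroye et al., 1996). For $0<\rho<1$,

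$$\frac\rho{1+\rho}<\frac{\sqrt\rho}2\le\min\Big(\frac{\rho^{1/3}}2,\ \Phi(\sqrt\rho)\Big).$$

Here we used $\Phi(t)\ge t\Phi(1)=t/2$, which follows from the convexity of the hexagon. Thus, whenever Theorem 7(iii) applies and $\Psi>0$, the pooled classifier is strictly worse in the limit than storing all samples.

This covers the two Gaussian classes of Raghavan et al. (2026), restricted to the unit square. Their log-odds is a nonconstant quadratic, so each level set of $\rho$ in the square is null and the irrationality condition holds.

*No fixed split restores a linear bound.* Let $X$ be uniform on two disjoint unit cubes, with posterior $r$ on the first and $1-r$ on the second. Then $l^\star=r$ and $Z_0=Z_1$. The two values of $\tau$ are $(\alpha_1/\alpha_0)^{\pm1}\rho^\gamma$, and one of them is at least $\rho^\gamma$. By Theorem 7(iv), every fixed split has $\liminf_n\Delta_n\ge c_d\psi_d(r)/2$ almost surely.

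### 4.2. Hybrid System Identification

The piecewise affine benchmark of Raghavan et al. (2026) has a scalar regressor in $[-4,4]$. One mode is active on $(-1,2)$ and the other elsewhere. Suppose that the regressors are i.i.d. with any density, and that each training label names the wrong mode independently with probability $p\in(0,\frac12)$.

The Bayes classifier is then the true switching rule, and $\Delta_n/(1-2p)$ is the probability of selecting the wrong mode. Under A2, A3 and the pooled design, Theorem 7(iii) shows that this probability converges almost surely to

$$\frac12\Big(\frac p{1-p}\Big)^{1/3}.$$

Mislabeling one sample in a thousand therefore selects the wrong dynamics for $5.0\%$ of new regressors. Mislabeling one in a hundred raises this to $10.8\%$. The mislabeled samples attract codevectors of their own, and asymptotically each of these captures half a cell.

## 5. Conclusion and Future Work

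For compactly supported densities and globally optimal pooled codebooks of size $K_n\to\infty$, $K_n=o(n)$, class-wise quantization is Bayes consistent only when the posterior takes the values $0$, $\frac12$ and $1$. The linear Cover–Hart bound is replaced by one with the sharp exponent $d/(d+2)$, and the worst case is determined up to absolute constants.

Several questions remain open. The constant $c_d$ in the lower bound for every distribution decays with $d$, while our dimension-free lower bound concerns the upper limit and almost every translation. We do not know whether $\Delta_n$ converges for $d\ge3$. The proofs also do not cover local minima of Lloyd's algorithm, annealing at positive temperature, other divergences, or codebooks of size proportional to $n$.
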